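Claude

*Autonomous unpublished manuscript*

UDC 519.21

# HOW FAST A STOCHASTIC APPROXIMATION PROCEDURE WITH MARKOV SWITCHING CAN CONVERGE TO THE ORNSTEIN–UHLENBECK PROCESS

A one-dimensional continuous stochastic approximation procedure with gain $a/t$ is considered. Its regression function is switched by a uniformly ergodic Markov jump process on the time scale $\varepsilon^2$. The question is how fast the finite-dimensional distributions of the normed procedure, started from a fixed point, can approach those of the nondegenerate Ornstein–Uhlenbeck limit. Three lower bounds are proved, at times close to the initial one, for every regression function that is infinitely smooth near the root. The error is at least of order $\varepsilon^2$ for reversible switching, at least of order $\varepsilon^{2N-2}$ for switching with $N$ states, and always at least $\exp(-K/\varepsilon^2)$. Examples with a linear regression function and the variance-minimizing gain show that these bounds are sharp up to constant factors in the last two exponents. The order $\varepsilon^k$ is reached in total variation with $5k+5$ states. One bounded, uniformly ergodic noise with infinitely many states makes the error of every finite-dimensional distribution exponentially small in $\varepsilon^{-2}$.

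*Key words:* stochastic approximation procedure, Markov switching, Ornstein–Uhlenbeck process, rate of convergence, lower bound.

## 1. Introduction

Asymptotic normality of continuous stochastic approximation under white noise is treated in [15]. Chabanyuk, Khimka and Chernovol [3] consider a regression function switched by a uniformly ergodic Markov process. They obtain an Ornstein–Uhlenbeck limit by the singular perturbation method of [11]. The residual term in their generator has order $\varepsilon$, and no rate is stated for the distributions.

For discrete procedures with Markov noise, the central limit theorem can be found in [5]. Zhang and Xie [19] obtain the Wasserstein rate $n^{-1/2}$ for the gain $a/n$ under a spectral condition; this corresponds to order $\varepsilon$. Rates for averaged and constant-gain procedures are given in [2, 12, 18]. The lower bounds in these works concern particular models, or models with a nonzero first correction term. They do not limit the accuracy of the most favourable model. Edgeworth expansions for Markov chains [4] describe the higher corrections, and the issue here is how many corrections can vanish together.

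For bounded, independent, identically distributed summands they cannot all vanish, since some cumulant of order at least three is nonzero. Switching in continuous time allows more cancellation. If a value is resampled at Poisson times, the growth rates of the cumulants of its integral are given by the free cumulants of the sampling law [7]. For the semicircle law these vanish beyond the second, a fact also visible in the four-dimensional random flight [16]. But resampling is reversible, and Theorem 1 below shows that it cannot give an error smaller than $\varepsilon^2$.

In this article lower bounds are proved for all regression functions that are smooth near the root. For a linear regression function with the variance-minimizing gain, nonreversible switching processes are constructed that cancel any prescribed number of corrections, or all of them.

The proofs use the spectral method of [14] and a boundary-layer expansion of the kind used in [17]. Characteristic polynomials are used in [1] to relate cumulants to the number of states. The last construction borrows from Bernoulli factories [8, 13] the idea of producing a bounded unbiased estimator with a random walk.

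Section 2 fixes the notation and Section 3 states the results. Section 4 proves the lower bounds and a criterion for fast convergence. Section 5 constructs the examples.

## 2. Problem formulation

Let $x(t)$, $t\ge0$, be a Markov jump process on a standard Borel space $X$, with any initial law and with generator
$$\mathbf Q\varphi(x)=q(x)\int_XP(x,dy)[\varphi(y)-\varphi(x)],$$
where $q$ is bounded. Operators act on the space $\mathfrak B(X)$ of bounded measurable complex functions with the supremum norm. The letters $K,\kappa$ denote positive constants, independent of $\varepsilon$, that may change from line to line.

The process is uniformly ergodic: $\|e^{t\mathbf Q}-\Pi\|\le Ke^{-\kappa t}$, where $\Pi\varphi=\pi(\varphi)\mathbf 1$ and $\pi$ is the stationary law. The potential $\mathbf R_0=-\int_0^\infty(e^{t\mathbf Q}-\Pi)\,dt$ satisfies $\mathbf Q\mathbf R_0=I-\Pi$ and $\Pi\mathbf R_0=0$. The process is *reversible* if $\pi(\varphi\,\mathbf Q\psi)=\pi(\psi\,\mathbf Q\varphi)$ for all $\varphi,\psi\in\mathfrak B(X)$.

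Fix $a>0$, $t_0>0$ and $v_0\in\mathbb R$. The procedure and its normed version are
$$\frac{du^\varepsilon(t)}{dt}=\frac atC\big(u^\varepsilon(t),x(t/\varepsilon^2)\big),\qquad v^\varepsilon(t)=\frac{\sqrt t}{\varepsilon}u^\varepsilon(t),\qquad v^\varepsilon(t_0)=v_0.\tag{1}$$
Here $C$ is measurable, and a solution is assumed to exist for all $t\ge t_0$. Put $C_0(x)=C(0,x)$ and $C_1(x)=C'_u(0,x)$. The procedure is called *admissible* if the following conditions hold.

**S.** On a neighbourhood of $u=0$, the function $C$ is infinitely differentiable in $u$. It and each derivative are bounded there uniformly in $x$.

**D.** $\pi(C_0)=0$, $\ \rho^2=-2\pi(C_0\mathbf R_0C_0)>0$, $\ c=-\pi(C_1)>0$ and $b=ac-1/2>0$.

Condition D consists of the balance condition and conditions D1–D3 of [3]. The limit process $\zeta$ starts from $\zeta(t_0)=v_0$ and has generator
$$\mathbf L_t\varphi(v)=\frac1t\Big[\frac{a^2\rho^2}{2}\varphi''(v)-bv\varphi'(v)\Big].\tag{2}$$

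Let $d_\varepsilon(t)$ be the Kolmogorov distance between the laws of $v^\varepsilon(t)$ and $\zeta(t)$. For $t_0<t_1<\dots<t_r$, let $D_\varepsilon(t_1,\dots,t_r)$ be the total variation distance between the laws of $(v^\varepsilon(t_j))_{j=1}^r$ and $(\zeta(t_j))_{j=1}^r$. Then $d_\varepsilon(t_j)\le D_\varepsilon(t_1,\dots,t_r)$. Lower bounds will be proved for the smaller quantity and upper bounds for the larger one.

**Remark 2.1.** The law of $x(t_0/\varepsilon^2)$ is within $Ke^{-\kappa/\varepsilon^2}$ of $\pi$ in total variation. Up to this error, the switching process may be taken stationary.

## 3. Bounds on the rate of convergence

**Theorem 1** (Lower bounds). *For every admissible procedure there is $t_*>t_0$ such that, for each $t\in(t_0,t_*)$ and all sufficiently small $\varepsilon$:*

*(i) $d_\varepsilon(t)\ge\kappa\varepsilon^2$ if the switching is reversible;*

*(ii) $d_\varepsilon(t)\ge\kappa\varepsilon^{2N-2}$ if $X$ has $N$ points;*

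*(iii) $d_\varepsilon(t)\ge\exp(-K/\varepsilon^2)$ in all cases.*

*The constants depend on the procedure and on $t$.*

**Theorem 2** (Examples). *Let $c>0$ and $a=1/c$. In each case below there are a uniformly ergodic jump process with $q\le1$ and a function $f:X\to[-2,2]$ such that the procedure with*
$$C(u,x)=c\,(f(x)-u)$$
*is admissible and has the stated error for all $v_0$, $r$ and $0<t_0<t_1<\dots<t_r$:*

*(i) $D_\varepsilon=O(\varepsilon^2)$, with reversible two-state switching;*

*(ii) $D_\varepsilon=O(\varepsilon^k)$, with $5k+5$ states, for any given integer $k\ge2$;*

*(iii) $D_\varepsilon=O(e^{-\kappa/\varepsilon^2})$, with an infinite state space and $q\equiv1$.*

*The constants depend on the example and on the times.*

**Remark 3.1.** Let $k(N)$, $N\ge2$, be the supremum of the orders $k$ for which some admissible procedure with at most $N$ states has $D_\varepsilon=O(\varepsilon^k)$ for all finite sets of times. The theorems give
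$$\lfloor N/5\rfloor-1\le k(N)\le 2N-2.\tag{3}$$

**Remark 3.2.** The gain $a=1/c$ minimizes the stationary variance $a^2\rho^2/(2ac-1)$ of the limit. The examples also satisfy the Lyapunov conditions C1–C3 of [3] with $V(u)=u^2$, because their averaged field is $-cu$ and their noise is bounded and additive.

## 4. Properties of the normed procedure

For real $f\in\mathfrak B(X)$ and complex $\theta$ put $\mathbf Q_\theta=\mathbf Q+\theta f$. By the Feynman–Kac formula,
$$e^{T\mathbf Q_\theta}\varphi(x)=E_x\Big[\exp\Big(\theta\int_0^Tf(x(s))\,ds\Big)\varphi(x(T))\Big].$$
We use the perturbation theorem for a simple isolated eigenvalue [10, Ch. VII, §1]. For $\theta$ near zero, $\mathbf Q_\theta$ has an eigenvalue $\Lambda(\theta)=\sum_{j\ge1}\Lambda_j\theta^j$ with an analytic rank-one spectral projector $\Pi_\theta$, where $\Pi_0=\Pi$. The rest of the spectrum stays in a fixed half-plane to the left of zero, so that
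$$\|e^{T\mathbf Q_\theta}(I-\Pi_\theta)\|\le Ke^{-\kappa T}\tag{4}$$
uniformly in small $\theta$. Moreover $\Lambda_1=\pi(f)$, and if $\pi(f)=0$, then
$$\Lambda_2=-\pi(f\mathbf R_0f),\qquad \Pi_\theta\mathbf 1=\mathbf 1-\theta\mathbf R_0f+O(\theta^2).\tag{5}$$
Write $\log\pi(\Pi_\theta\mathbf 1)=\sum_{j\ge1}A_j\theta^j$.

**Lemma 3.** *Let $\pi(f)=0$ and $\Lambda_2>0$, and put $m=\inf\{j\ge1:(\Lambda_{j+2},A_j)\ne(0,0)\}$. Then $m\le2$ for reversible switching, and $m\le2N-2$ for switching with $N$ states.*

*Proof.* In the reversible case $\mathbf Q_\theta$ is symmetric for the bilinear form $\pi(\varphi\psi)$. So are its resolvent and the projector $I-\Pi_\theta$. By (5),
$$1-\pi(\Pi_\theta\mathbf 1)=\pi\big((\mathbf 1-\Pi_\theta\mathbf 1)^2\big)=\theta^2\pi\big((\mathbf R_0f)^2\big)+O(\theta^3).$$
The coefficient of $\theta^2$ is positive because $\pi(f\mathbf R_0f)\ne0$. Hence $A_2\ne0$.

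With $N$ states, $\det(\Lambda_2\theta^2I-\mathbf Q_\theta)$ is a polynomial of degree exactly $2N$, so it is not $O(\theta^{2N+1})$. Near zero it equals $\Lambda_2\theta^2-\Lambda(\theta)$ times a bounded factor. Hence $\Lambda_j\ne0$ for some $3\le j\le2N$. □

It must next be shown that a nonlinear regression function cannot cancel this correction. Put $w_0=v_0/\sqrt{t_0}$, and for $0<\lambda\le1$ substitute
$$\eta=\varepsilon/\lambda,\qquad u^\varepsilon(t_0+\lambda^2s)=\varepsilon\,(w_0+\lambda y(s)),\qquad 0\le s\le1.$$
After a time shift of the stationary switching process, (1) becomes
$$\frac{dy}{ds}=\frac1\eta G\big(s,y,x(s/\eta^2)\big),\quad y(0)=0,\qquad G=\frac{a\,C(\eta\lambda(w_0+\lambda y),x)}{t_0+\lambda^2s}.\tag{6}$$
With $\eta$ and $\lambda$ as independent parameters, this equation also makes sense at $\lambda=0$.

**Lemma 4.** *Let D hold, let S hold on the whole line, and let the switching be stationary. For each Schwartz function $\varphi$ there are continuous functions $J_j$ on $[0,1]$ such that, for every $n$,*
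$$E\varphi(y(1))=\sum_{j=0}^nJ_j(\lambda)\eta^j+O(\eta^{n+1})\quad\text{uniformly in }\lambda\in[0,1].\tag{7}$$

*Proof.* All bounds in this proof are uniform in $x$ and $\lambda$. Taylor's formula gives $G\sim\sum_i\eta^iG_i(s,y,x)$, where $G_i$ is a polynomial of degree at most $i$ in $y$ and $\Pi G_0=0$. For $s=1-\eta^2\tau\in[0,1]$ it gives $G\sim\sum_i\eta^i\tilde G_i(\tau,y,x)$, with coefficients polynomial in $(\tau,y)$. Each remainder is bounded by the next power of $\eta$ times a polynomial in $|y|$, or in $\tau$ and $|y|$.

We seek a perturbed test function $\sum_j\eta^j[U_j(s,y,x)+B_j(\tau,y,x)]$ for the operator
$$\mathcal A=\partial_s+\eta^{-2}\mathbf Q+\eta^{-1}G\partial_y.$$
The $U_j$ and their $s$-derivatives are to be Schwartz in $y$. The Schwartz seminorms of $B_j$ are to decay exponentially in $\tau$. Terms with negative indices are zero. Equating powers of $\eta$ gives
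$$\begin{aligned}
\mathbf QU_j&=-F_j,& F_j&=\partial_sU_{j-2}+\sum_iG_i\partial_yU_{j-1-i},\\
\partial_\tau B_j&=\mathbf QB_j+S_j,& S_j&=\sum_i\tilde G_i\partial_yB_{j-1-i}.
\end{aligned}\tag{8}$$
The terminal condition is $U_j|_{s=1}+B_j|_{\tau=0}=\varphi\,1_{\{j=0\}}$.

When $\Pi F_j=0$, the first equation is solved by $U_j=\bar U_j(s,y)-\mathbf R_0F_j$. We take every $U_j$ of this form. The conditions $\Pi F_0=\Pi F_1=0$ hold automatically.

Suppose the terms with indices below $j$ are known. Since $\Pi G_0=0$, the condition $\Pi F_{j+2}=0$ does not involve $\bar U_{j+1}$. It reads
$$\partial_s\bar U_j-\pi(G_0\mathbf R_0G_0)\,\partial_y^2\bar U_j+\pi(G_1)\,\partial_y\bar U_j=\text{a known function of the required class}.$$
The diffusion coefficient is positive and independent of $y$, and the drift is affine. The backward evolution is therefore a Gaussian convolution composed with an invertible affine substitution, and it preserves the required class. Solve this equation with
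$$\bar U_j|_{s=1}=\varphi\,1_{\{j=0\}}+\int_0^\infty\Pi S_j\,d\tau.$$
Then define $B_j$ by (8) and the terminal condition. Its part $\Pi B_j(\tau)=-\int_\tau^\infty\Pi S_j$ decays exponentially. So does $(I-\Pi)B_j$, by uniform ergodicity. This completes the induction.

Let $U^\eta$ be the sum over $j\le n+2$. Then $U^\eta|_{s=1}=\varphi$ and $\sup|\mathcal AU^\eta|=O(\eta^{n+1})$. At $s=0$ the terms $B_j$ are exponentially small, so Dynkin's formula gives (7) with $J_j=\bar U_j(0,0)$.

For fixed $\eta$, the left side of (7) is continuous in $\lambda$. By (7) and induction on $j$, each $J_j$ is a uniform limit of continuous functions. □

**Proof of Theorem 1.** Choose $u_*>0$ so that S holds on $[-2u_*,2u_*]$. The speed of $u^\varepsilon$ is bounded there, and $u^\varepsilon(t_0)\to0$. Hence there is $t_*\in(t_0,t_0+1]$ such that $|u^\varepsilon(t)|\le u_*$ on $[t_0,t_*]$ for every switching path and all small $\varepsilon$. Thus $|v^\varepsilon(t)|\le K/\varepsilon$, whereas $\zeta(t)$ is a nondegenerate Gaussian variable. Its tail gives (iii).

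For (i) and (ii), multiply $C$ by a smooth cutoff equal to one on $[-u_*,u_*]$. This leaves the procedure unchanged up to $t_*$. By Remark 2.1 we may assume stationarity, so Lemma 4 applies.

At $\lambda=0$ we have $y(1)=\eta\int_0^{\eta^{-2}}f(x(s))\,ds$ with $f=aC_0/t_0$. Let $m$ be as in Lemma 3. By (4), uniformly for bounded real $\nu$,
$$Ee^{i\nu y(1)}=e^{-\Lambda_2\nu^2}\Big[1+\eta^m\big(\Lambda_{m+2}(i\nu)^{m+2}+A_m(i\nu)^m\big)\Big]+O(\eta^{m+1}).$$
The coefficient of $\eta^m$ is not identically zero. So some $\varphi$ with a smooth, compactly supported Fourier transform has $J_m(0)\ne0$. By continuity, after decreasing $t_*$, we have $J_m(\lambda)\ne0$ whenever $t=t_0+\lambda^2<t_*$.

Fix such a $t>t_0$, and define $Z$ by $\zeta(t)=\sqrt t\,(w_0+\lambda Z)$. By (7), $E\varphi(y(1))-E\varphi(Z)$ is a nonzero polynomial in $\eta$ of degree at most $m$, plus $O(\eta^{m+1})$. Its modulus is therefore at least $\kappa\eta^m$ for small $\eta$. Integration by parts bounds the same modulus by $\|\varphi'\|_{L^1}d_\varepsilon(t)$. Hence $d_\varepsilon(t)\ge\kappa\varepsilon^m$, and Lemma 3 gives (i) and (ii). □

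The upper bounds rest on the following condition, in which $k\ge2$.

**Condition $E_k$.** There are functions $g_\theta\in\mathfrak B(X)$ and complex measures $l_\theta$, bounded in norm for $\theta$ near $0\in\mathbb C$, such that
$$\begin{gathered}
\|(\mathbf Q_\theta-\theta^2)g_\theta\|+\|l_\theta(\mathbf Q_\theta-\theta^2)\|=O(|\theta|^{k+2}),\\
l_\theta(g_{\theta'})=1+O(|\theta|^k+|\theta'|^k).
\end{gathered}\tag{9}$$
Condition $E_\infty$ means that both remainders are zero.

**Lemma 5.** *Let $q\le1$ and let $E_k$ hold. Then the procedure with $C(u,x)=c(f(x)-u)$ and $a=1/c$ is admissible. It satisfies $D_\varepsilon=O(\varepsilon^k)$ if $k<\infty$, and $D_\varepsilon=O(e^{-\kappa/\varepsilon^2})$ if $k=\infty$.*

*Proof.* For $k=\infty$, all terms below that contain a power depending on $k$ are read as zero.

*Step 1: reduction.* By (4), $\mathbf Q_\theta-\theta^2$ has a uniformly bounded inverse on the range of $I-\Pi_\theta$. So (9) shows that $(I-\Pi_\theta)g_\theta$, $l_\theta(I-\Pi_\theta)$ and $(\Lambda(\theta)-\theta^2)\Pi_\theta g_\theta$ are all $O(|\theta|^{k+2})$. Since $\Pi_\theta$ has rank one and $l_\theta(g_\theta)=1+O(|\theta|^k)$, it follows that
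$$\Lambda(\theta)=\theta^2+O(|\theta|^{k+2}),\qquad\Pi_\theta\varphi=l_\theta(\varphi)g_\theta+O(|\theta|^k\|\varphi\|).\tag{10}$$
In particular $\pi(f)=0$ and $\pi(f\mathbf R_0f)=-1$. The procedure is thus admissible, with $a^2\rho^2=2$ and $b=1/2$.

Equation (1) now reads $(tu^\varepsilon)'=f(x(t/\varepsilon^2))$. The increments of $\sqrt t\,v^\varepsilon(t)$ are therefore
$$Y_j=\varepsilon\int_{t_{j-1}/\varepsilon^2}^{t_j/\varepsilon^2}f(x(s))\,ds,\qquad j=1,\dots,r.$$
By (2), the corresponding increments of $\sqrt t\,\zeta(t)$ are independent $N(0,2\Delta_j)$ variables, where $\Delta_j=t_j-t_{j-1}$. Assume stationarity. We compare the transforms
$$M(z)=Ee^{\sum z_jY_j},\qquad M_0(z)=e^{\sum\Delta_jz_j^2},\qquad z=s+i\nu,\quad s\in\{-1,1\}^r,\quad\nu\in\mathbb R^r.$$

*Step 2: low frequencies.* Let $\max_j|z_j|\le\delta/\varepsilon$, with $\delta$ small and fixed. By (10),
$$\varepsilon^{-2}\Lambda(\varepsilon z_j)=z_j^2+O(\varepsilon^k|z_j|^{k+2}).$$
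The remainder is at most $|z_j|^2/2$, while $\operatorname{Re}z_j^2=2-|z_j|^2$. By (9) and (10),
$$\Pi\,\Pi_{\varepsilon z_1}\cdots\Pi_{\varepsilon z_r}\Pi=\big(1+O(\varepsilon^k|z|^k)\big)\Pi.$$
The Feynman–Kac formula and (4) now give
$$|M(z)-M_0(z)|\le K\varepsilon^k|z|^{k+2}e^{-\kappa|z|^2}+Ke^{-\kappa/\varepsilon^2}.\tag{11}$$

*Step 3: high frequencies.* Realize $x(t)$ by a Poisson clock of rate one and an independent chain with kernel $I+\mathbf Q$. Call a unit time interval *good* if the clock rings exactly once in it and $f$ changes by at least $\kappa_0$ in modulus.

For some $\kappa_0>0$ a good interval has positive stationary probability. Otherwise $f(x(t))$ would be constant in time, and ergodicity would force $f=0$ $\pi$-a.e. By uniform ergodicity, there is then an integer $n_0$ such that, given any past, the $n_0$-th following unit interval is good with probability bounded below.

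Divide each of the $r$ ranges of integration into unit intervals and a remainder. Let $\Omega$ be the event that each range contains at least $\kappa_1/\varepsilon^2$ good intervals. For small $\kappa_1>0$, comparison with a binomial variable gives $P(\Omega^c)\le Ke^{-\kappa/\varepsilon^2}$. Put $M_\Omega(z)=E[e^{\sum z_jY_j};\Omega]$. Since $|Y_j|\le K/\varepsilon$, estimate (11) also holds for $M_\Omega$.

Condition on the states at the division points and on the number of rings in each piece. The pieces become independent. On a good piece the integral of $f$ is uniform on an interval of length between $\kappa_0$ and $2\|f\|$.

Let $\operatorname{Re}\theta=\pm\varepsilon$ and $|\theta|>\delta$. The transform of this uniform law at $\theta$ is $O(1/|\theta|)$, and its modulus is bounded away from one for small $\varepsilon$. So the modulus is at most $(1+\kappa|\theta|)^{-1}$. Any other factor is at most $e^{K\varepsilon}$ in modulus. Hence, for $\max_j|z_j|>\delta/\varepsilon$,
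$$|M_\Omega(z)|\le e^{K/\varepsilon}\big(1+\kappa\varepsilon\max_j|z_j|\big)^{-\kappa_1/\varepsilon^2}.$$
On this region both $M_\Omega$ and $M_0$ have $L^2(d\nu)$ norm $O(e^{-\kappa/\varepsilon^2})$.

*Step 4: inversion.* By Plancherel's theorem, the measure $P(Y\in dy;\Omega)$ has a density $p_\Omega$. If $p_0$ is the Gaussian density, Steps 2 and 3 give
$$\|e^{\langle s,y\rangle}(p_\Omega-p_0)\|_{L^2}\le K\varepsilon^k+Ke^{-\kappa/\varepsilon^2}.$$
By the Cauchy–Schwarz inequality, the same bound holds for the $L^1$ norm of $p_\Omega-p_0$ on the orthant $\{s_jy_j\ge0\text{ for all }j\}$. Sum over $s$, add $P(\Omega^c)$, and use Remark 2.1. □

## 5. Construction of the switching processes

All the examples have the following form. A *word* $\omega$ is a list of $L$ pairs $(q_i,f_i)$, each consisting of a rate and a value. The lengths $L$ are bounded, $|f_i|\le2$, and the rates lie in a compact subset of $(0,1]$. Let $H$ be a countable set of *labels*, and let $p(h;d\omega,h')$ be a probability kernel that draws a word and a new label.

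The process has states $(\omega,h',i)$, in which $f=f_i$ and $q=q_i$. If $i<L$, a jump increases $i$ by one. If $i=L$, a jump draws a new word and label from $p(h';\cdot)$ and sets $i=1$. Put
$$e_i(\theta)=\frac{q_i}{q_i+\theta^2-\theta f_i},\qquad \mathbf T_\theta(h,h')=\int\prod_{i=1}^Le_i(\theta)\,p(h;d\omega,h'),$$
$$W_\omega(\theta,\theta')=\sum_{i=1}^L\frac1{q_i}\prod_{j\le i}e_j(\theta)\prod_{j\ge i}e_j(\theta').$$

**Lemma 6.** *Let $\hat g_\theta\in\ell^\infty(H)$ and $\hat l_\theta\in\ell^1(H)$ be bounded in norm for small $\theta$. Then there are bounded families $g_\theta,l_\theta$ such that*
$$\|(\mathbf Q_\theta-\theta^2)g_\theta\|\le\|\mathbf T_\theta\hat g_\theta-\hat g_\theta\|,\qquad\|l_\theta(\mathbf Q_\theta-\theta^2)\|\le\|\hat l_\theta\mathbf T_\theta-\hat l_\theta\|,$$
$$l_\theta(g_{\theta'})=\sum_{h,h'}\hat l_\theta(h)\,\hat g_{\theta'}(h')\int W_\omega(\theta,\theta')\,p(h;d\omega,h').\tag{12}$$

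*Proof.* Define
$$g_\theta(\omega,h',i)=\hat g_\theta(h')\prod_{j\ge i}e_j(\theta),\qquad l_\theta(d\omega,h',i)=\frac1{q_i}\prod_{j\le i}e_j(\theta)\sum_h\hat l_\theta(h)p(h;d\omega,h').$$
Formula (12) is immediate. The function $(\mathbf Q_\theta-\theta^2)g_\theta$ vanishes for $i<L$ and equals $q_L(\mathbf T_\theta\hat g_\theta-\hat g_\theta)(h')$ for $i=L$. The measure $l_\theta(\mathbf Q_\theta-\theta^2)$ vanishes for $i>1$ and equals $\sum_h(\hat l_\theta\mathbf T_\theta-\hat l_\theta)(h)\,p(h;d\omega,h')$ for $i=1$. □

Let $\gamma(d\xi)=(2\pi)^{-1}\sqrt{4-\xi^2}\,d\xi$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are the Chebyshev polynomials $\chi_0=1$, $\chi_1=\xi$, $\chi_2=\xi^2-1,\dots$. On $[-2,2]$ they satisfy $|\chi_j|\le j+1$ and
$$e(\xi,\theta):=\frac1{1-\xi\theta+\theta^2}=\sum_{j\ge0}\chi_j(\xi)\theta^j.$$
This generating function is the factor $e_i(\theta)$ of the pair $(1,\xi)$. Put $\sigma_j=\sum_{i=0}^j\theta^i\theta'^{\,j-i}$.

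**Lemma 7.** *For small $\theta,\theta'$,*
$$\int\chi_j\,e(\xi,\theta)\,d\gamma=\theta^j,\qquad\int\chi_j\,e(\xi,\theta)e(\xi,\theta')\,d\gamma=\frac{\sigma_j}{1-\theta\theta'}.\tag{13}$$
*For a word with unit rates and values $\xi_1,\dots,\xi_L$,*
$$\int W_\omega\,d\gamma^{\otimes L}=\frac L{1-\theta\theta'},\qquad\int(\xi_1-\xi_L)W_\omega\,d\gamma^{\otimes L}=\frac{(L-1)(\theta-\theta')}{1-\theta\theta'}.\tag{14}$$
*If $L=2$, then also*
$$\int\chi_i(\xi_1)\chi_j(\xi_2)W_\omega\,d\gamma^{\otimes2}=\frac{\sigma_{i+j}+\theta^i\theta'^{\,j}}{1-\theta\theta'}.\tag{15}$$

*Proof.* The first formula in (13) is orthonormality. The second follows from the first and the identity
$$\theta e(\xi,\theta)-\theta'e(\xi,\theta')=(\theta-\theta')(1-\theta\theta')\,e(\xi,\theta)e(\xi,\theta').$$
Now apply (13) to each summand of $(1-\theta\theta')W_\omega$. The weights $1$, $\xi_1$ and $\xi_L$ give $L$, $L\theta+\theta'$ and $\theta+L\theta'$ respectively. For $L=2$, the weight $\chi_i(\xi_1)\chi_j(\xi_2)$ gives $\sigma_i\theta'^{\,j}+\theta^i\sigma_j=\sigma_{i+j}+\theta^i\theta'^{\,j}$. □

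Independent semicircle values thus satisfy the first line of (9) exactly. They fail the second line because of the factor $(1-\theta\theta')^{-1}$. By (14), a bias in the order of two values adds a multiple of $\theta-\theta'$ to the numerator. Both constructions below use this to remove the factor, through the identity
$$1+(\theta-\theta')\frac{\theta}{1-\theta^2}=\frac{1-\theta\theta'}{1-\theta^2}.\tag{16}$$

Let $\gamma_n$ denote the Gauss quadrature for $\gamma$. It is a probability measure on $n$ points of $(-2,2)$ with the same moments as $\gamma$ up to order $2n-1$.

**Lemma 8.** *For every integer $k\ge2$ there is a finite irreducible process of the above form that satisfies $E_k$. Its stationary value process $f(x(t))$ can also be generated by an irreducible chain with $5k+5$ states and $q\le1$.*

*Proof.* Put $R=64$ and
$$\beta(\xi)=16\sum_{j<k,\ j\text{ odd}}R^{-j}\chi_j(\xi),$$
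$$\Psi(\theta,\theta')=R^2(1-\theta\theta')\Big[\frac1{1-R^2\theta^2}-\frac1{1-R^2\theta\theta'}\Big]=\sum_{i,j}\psi_{ij}\theta^i\theta'^{\,j}.$$
Then $|\beta|<1$ on $[-2,2]$. Since $\Psi(\theta,\theta)=0$,
$$\sum_{i+j=m}\psi_{ij}=0\quad\text{for every }m\ge0.\tag{17}$$

Take $H=\{0,1,-1\}$ and define the kernel as follows.

- From $h=0$, draw $\xi$ from $\gamma_{k+1}$. The word is the single pair $(R^{-2},\xi/R)$, whose factor is $e(\xi,R\theta)$. The new label is $\pm1$ with probability $(1\pm\beta(\xi))/2$.
- From $h=\pm1$, the word has two unit rates. Its values have density
$$1+\frac h8(\xi_1-\xi_2)+\delta\sum_{i+j<k}\psi_{ij}\chi_i(\xi_1)\chi_j(\xi_2)$$
with respect to $\gamma_{k+1}^{\otimes2}$. Independently, the new label is $0$ with probability $\delta$ and $h$ otherwise.

Here $\delta\in(0,1)$ is so small that the density is positive. The density has integral one because $\psi_{00}=0$.

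Consider the integrands that define $\mathbf T_\theta$ and (12). Their Taylor coefficients of total degree at most $k+1$ in $(\theta,\theta')$ are polynomials of degree at most $2k$ in each $\xi$-variable. So $\gamma_{k+1}$ may be replaced by $\gamma$, with an error of order $k+2$. By (13) and (17), up to this error,
$$\mathbf T_\theta(0,\pm1)=\frac{1\pm\hat\beta(\theta)}2,\qquad\mathbf T_\theta(h,0)=\delta,\quad\mathbf T_\theta(h,h)=1-\delta\quad(h=\pm1),$$
where
$$\hat\beta(\theta)=16\sum_{j<k,\ j\text{ odd}}\theta^j=\frac{16\theta}{1-\theta^2}+O(\theta^k).$$
The remaining entries are zero. By Lemma 6, the first line of (9) holds with
$$\hat g_\theta=1,\qquad \hat l_\theta(0)=\delta,\qquad \hat l_\theta(\pm1)=\frac{1\pm\hat\beta(\theta)}2.$$

Formulas (12)–(17) give, up to $O(|\theta|^k+|\theta'|^k)$,
$$l_\theta(g_{\theta'})=\frac{\delta R^2}{1-R^2\theta\theta'}+\frac{2+\hat\beta(\theta)(\theta-\theta')/8+\delta\Psi(\theta,\theta')}{1-\theta\theta'}=\frac{\delta R^2}{1-R^2\theta^2}+\frac2{1-\theta^2}.$$
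The last expression depends only on $\theta$ and is nonzero at zero. Dividing $l_\theta$ by it gives $E_k$. The process is irreducible, since all the probabilities above are positive.

Finally, $\xi_2$ and the new label may be drawn only when they are needed. This gives an irreducible chain with states $(0,\xi)$ and $(h,i,\xi_i)$, where $h=\pm1$ and $i=1,2$. It has $5(k+1)$ states. Started with a fresh word from label $0$, the two chains generate value processes with the same law. By ergodicity, so do their stationary versions. □

In Lemma 8 the bias is supplied by rare long holding times, whose own effect is cancelled only to finite order. For exact cancellation it will be supplied by two integer counters, which use no extra holding times. The counters are run backwards in time to obtain uniform ergodicity.

**Lemma 9.** *There is a uniformly ergodic process of the above form, with all rates equal to one, that satisfies $E_\infty$.*

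*Proof. Step 1: one counter.* For $0\le\alpha\le999$ define a transition matrix $\Gamma_\alpha$ on $\{0,1,2,\dots\}$.

- With probability $\alpha/1000$, the counter increases by one.
- With probability $1/1000$, it decreases by one. At zero this move is replaced by a jump to $j\ge0$, chosen with probability $2^{-j-1}$.
- Otherwise it stays in place.

The entries are affine in $\alpha$. They extend to complex $\alpha$, and the row sums remain one. For $|\alpha|\le1/3$ put
$$\mu_\alpha(m)=(1-\alpha)2^{-m-1}\sum_{j=0}^m(2\alpha)^j.$$
This is a convolution of two geometric laws, as in the decomposition for queues with vacations [6], and it has total mass one. The identity
$$\mu_\alpha(m+1)=\alpha\mu_\alpha(m)+2^{-m-1}\mu_\alpha(0)$$
equates the flows across the cut between $m$ and $m+1$. Hence $\mu_\alpha\Gamma_\alpha=\mu_\alpha$. Also
$$|\mu_\alpha(m)|\le2\cdot2^{-m},\qquad\mu_{1/4}(m)\ge\tfrac38\,2^{-m},\qquad\Gamma_{1/4}(0,m)\ge\tfrac1{2000}\,2^{-m}.\tag{18}$$

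Let $\beta_j(m)=1_{\{m\ge j\}}-1_{\{m=j-1\}}$, so that $|\beta_j|\le1$. With $\mu_\alpha(-1)=0$, we have $2\mu_\alpha(m)-\mu_\alpha(m-1)=(1-\alpha)\alpha^m$. Summing over $m\ge j$ gives
$$\mu_\alpha(\beta_j)=\alpha^j,\qquad j\ge0.\tag{19}$$

*Step 2: two counters driven by a word.* Take words of length $L=3202$ with unit rates and values $\xi_1,\dots,\xi_L\in[-2,2]$. Put
$$Z_+=\frac1{40}\sum_{i=2}^{1601}\xi_i,\qquad Z_-=\frac1{40}\sum_{i=1602}^{3201}\xi_i,\qquad\alpha_\pm(\omega)=\frac{(Z_\pm\pm1)^2}8\le\frac{81^2}8<999.$$
On $H=\{0,1,2,\dots\}^2$ define the stochastic matrix $\Gamma^\omega=\Gamma_{\alpha_+(\omega)}\otimes\Gamma_{\alpha_-(\omega)}$.

By (13), the complex measure $e(\xi,\theta)\gamma(d\xi)$ has mass $1$, first moment $\theta$ and second moment $1+\theta^2$. The integrals of $\alpha_\pm(\omega)$ against its $L$-fold product are therefore
$$\bar\alpha_\pm(\theta)=\tfrac14\pm10\theta+200\theta^2.$$
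The sums $Z_+$ and $Z_-$ use disjoint coordinates, and $\Gamma_\alpha$ is affine in $\alpha$. So the integral of $\Gamma^\omega$ is $\bar\Gamma^\theta=\Gamma_{\bar\alpha_+(\theta)}\otimes\Gamma_{\bar\alpha_-(\theta)}$. For small $\theta$ this matrix has the invariant vector $\mu^\theta=\mu_{\bar\alpha_+(\theta)}\otimes\mu_{\bar\alpha_-(\theta)}$.

Note that $\theta=(\bar\alpha_+-\bar\alpha_-)/20$. Expand
$$\frac L{L-1}\sum_{n\ge1,\ n\text{ odd}}\Big(\frac{\alpha_+-\alpha_-}{20}\Big)^n=\sum_{i,j}\phi_{ij}\alpha_+^i\alpha_-^j,\qquad\sum_{i,j}|\phi_{ij}|=\frac L{L-1}\cdot\frac{10}{99}<\frac18.$$
Define $\beta(m_+,m_-)=\sum_{i,j}\phi_{ij}\beta_i(m_+)\beta_j(m_-)$. By (19),
$$|\beta|\le\frac18,\qquad\mu^\theta(\beta)=\frac L{L-1}\cdot\frac\theta{1-\theta^2}.\tag{20}$$

*Step 3: the process.* Set
$$p(h;d\omega,h')=\frac{\mu^0(h')}{\mu^0(h)}\,\Gamma^\omega(h',h)\,\big[1-\beta(h')(\xi_1-\xi_L)\big]\,\gamma^{\otimes L}(d\omega).$$
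The bracket is at least $1/2$. The matrix $\Gamma^\omega$ does not depend on $\xi_1$ or $\xi_L$, so
$$\mathbf T_\theta(h,h')=\frac{\mu^0(h')}{\mu^0(h)}\,\bar\Gamma^\theta(h',h).\tag{21}$$
Since $\mu^0\bar\Gamma^0=\mu^0$, the rows of $\mathbf T_0$ sum to one. Thus $p$ is a probability kernel.

Let $o=(0,0)$. By (18) and (21), $\inf_h\mathbf T_0(h,o)>0$. Start from any state $(\omega,h',i)$. Consider the event that exactly $2L-i+1$ jumps occur by time one and that the first newly drawn label is $o$. Its probability is bounded below uniformly in the starting state. On this event, the state at time one is the first position of a word drawn from $p(o;\cdot)$. This is Doeblin's condition, so the process is uniformly ergodic.

*Step 4: condition $E_\infty$.* Take $\hat l_\theta=\mu^0$ and $\hat g_\theta=\mu^\theta/\mu^0$. By (18), $\hat g_\theta$ is uniformly bounded for small $\theta$. The matrix $\bar\Gamma^\theta$ has unit row sums and invariant vector $\mu^\theta$. Hence (21) gives
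$$\hat l_\theta\mathbf T_\theta=\hat l_\theta,\qquad\mathbf T_\theta\hat g_\theta=\hat g_\theta.$$

The sum (12) converges absolutely. Sum first over $h$, using $\sum_h\Gamma^\omega(h',h)=1$. Then (14) and (20) give
$$\begin{aligned}
l_\theta(g_{\theta'})&=\sum_{h'}\mu^{\theta'}(h')\,\frac{L-(L-1)\beta(h')(\theta-\theta')}{1-\theta\theta'}\\
&=\frac L{1-\theta\theta'}\Big[1+(\theta'-\theta)\frac{\theta'}{1-\theta'^2}\Big]=\frac L{1-\theta'^2}.
\end{aligned}$$
The last step is (16) with the variables exchanged. Dividing $g_{\theta'}$ by $L/(1-\theta'^2)$ gives $E_\infty$. □

**Proof of Theorem 2.** For (i), take one label and words consisting of one pair $(1,\xi)$, with $\xi$ drawn from $\gamma_2$, that is, uniformly from $\{-1,1\}$. This is the classical telegraph noise [9], which is reversible. By (13) and exactness of $\gamma_2$ up to degree three, $\mathbf T_\theta=1+O(\theta^4)$. With $\hat g_\theta=\hat l_\theta=1$, the sum (12) is $1+O(|\theta|^2+|\theta'|^2)$. So $E_2$ holds and Lemma 5 applies.

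Statement (ii) follows from Lemmas 5 and 8. The passage to the chain with $5k+5$ states is allowed by Remark 2.1. Indeed, under stationarity, condition D and the law of $v^\varepsilon$ depend only on the law of the process $f(x(t))$.

Statement (iii) follows from Lemmas 5 and 9. □

## 6. Conclusion

Among admissible procedures, the best error of the finite-dimensional Ornstein–Uhlenbeck approximation is $\varepsilon^2$ for reversible switching, $\varepsilon^{\Theta(N)}$ for switching with $N$ states, and $\exp(-\Theta(\varepsilon^{-2}))$ for general uniformly ergodic switching. An error smaller than every power of $\varepsilon$ is possible, and it requires both nonreversibility and infinitely many states.

The last example also concerns the central limit theorem itself. It is a stationary, uniformly ergodic process with unit jump rate and $|f|\le2$, for which the law of $T^{-1/2}\int_0^Tf(x(s))\,ds$ is within $Ke^{-\kappa T}$ of $N(0,2)$ in total variation.

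The exact value of $k(N)$ within the bounds (3) is not determined here. It is also left open whether exponential accuracy can occur when $ac\ne1$.
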